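# Optimal Protocols for Fixed-Graph Multi-Attribution Privacy without a Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-graph differential privacy protects examples that belong to several users, and its theory assumes a trusted curator. We ask how much accuracy is lost when each user instead sends one randomized message about the examples she owns. We answer this question for $d$-dimensional mean estimation on every hypergraph with a bounded number $r$ of users per example. First, under approximate privacy, the optimal error is determined up to an $O(\log(1/\delta))$ factor by a convex program over the pairwise overlaps between users. Second, under pure privacy, it is determined up to constants by contribution bounding, with the maximum degree replaced by the Euclidean norm of the degrees. Both lower bounds hold for arbitrary noninteractive protocols. As a consequence, shared ownership can replace the curator. There are two graphs with $n$ examples and the same density profile on which the optimal errors differ by a factor $\tilde\Omega(n^{1/3})$. The graph with the *stronger* privacy requirement has the smaller error, and it attains the central rate. Finally, we show that the constants must grow with $r$.

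## 1 Introduction

Many training examples, such as messages, transactions and joint documents, contain private information about several people. Ganesh et al. [9] model such data by a public hypergraph whose vertices are users and whose hyperedges carry private examples. Their notion of *fixed-graph differential privacy* hides everything attributed to any one user.

Arora and Zhang [1] determined the error of mean estimation in this model up to logarithmic factors. It is governed by a density profile $c_\beta$, which records how far the maximum degree can be reduced by discarding a $\beta$ fraction of the examples. In their setting a curator holds the data, so an additional owner of an example is only an additional constraint.

Without a curator, an additional owner is also an additional person who knows the example and can report it. A heavily connected user can stay silent while her many contacts each report a small part of her data. This suggests three questions:

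- Which property of the network determines the error when there is no curator?
- Can shared ownership recover the accuracy of a curator?
- Does the density profile still describe the answer?

**Contributions.** We answer these questions for noninteractive protocols and bounded hyperedge size $r$. Write $D=d/\varepsilon^2$.

1. **Protocols for Every Network (Section 3).** We define an *overlap parameter* $\Gamma(D)$ and a *degree parameter* $\Lambda(D)$. Polynomial-time protocols achieve squared error $O(\log(1/\delta)\,\Gamma(D)^2/n^2)$ under approximate privacy and $O(\Lambda(D)^2/n^2)$ under pure privacy.
2. **Matching Lower Bounds (Section 4.1).** On every hypergraph and in every dimension, no noninteractive protocol improves on $\Gamma(D)^2/n^2$ (for small $\delta$) or $\Lambda(D)^2/n^2$ (for $\delta=0$) by more than a factor depending only on $r$. This is our main result.
3. **The Role of Network Structure (Sections 4.2 and 4.3).** The pure rate is determined by the retention frontier of [1], and the approximate rate is not. Merging users can lower the approximate rate polynomially while leaving the frontier unchanged. For large $r$, nonlinear protocols can beat $\Gamma$.

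**Technical Overview.** The difficulty in the lower bound is that co-owners can send correlated, highly nonlinear functions of the examples they share. Three ideas address it.

1. **Privacy gives a table of sensitivities.** After restricting to a suitable subset of the examples, we bound the worst-case effect of each user on each message. For a fixed user these effects are square-summable, and under pure privacy they are summable.
2. **An exact identity localizes the estimator's response.** An accurate estimator must respond when all examples shift together. We split this response into one term for each set of co-owners. Each term involves the response of one user, multiplied by the sensitivities of the others to her data.
3. **A matching prior removes the need for smoothness.** Each set of co-owners receives its own random effect. Integrating by parts in that effect bounds the corresponding term, however irregular the messages are.

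### 1.1 Related Work

With one owner per example, our model is the usual local model. Its mean-estimation rate is known [3, 7], and approximate privacy gives essentially no advantage over pure privacy [5].

The closest work is that of Raskhodnikova, Smith, Wagaman and Zavyalov [13] on local node privacy. Their noninteractive model is the special case of ours with a complete graph and binary examples. They show that calibrating Gaussian noise to the $\ell_2$ sensitivity of all messages together can give central accuracy on some promise problems, and they separate pure from approximate privacy by a factor of order $1/\varepsilon$. Algorithm 1 uses their calibration with optimized weights and variances. Proposition 7 uses their blurred histogram, and Lemma 9 is a simple relative of their splicing of local views. Their later paper [14] proves lower bounds for counting subgraphs of maximum degree at least two. Neither paper studies how the error depends on a public attribution network.

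Privacy on trust graphs [10] also lies between the local and central models, but there each record has one owner, who may pass it to trusted neighbors. Our lower bound builds on the van Trees method [11], used for local privacy in [2]. It also uses the Hoeffding decomposition [12] and the resampling step of the score attack [6].

## 2 Preliminaries and Problem Formulation

**Notation.** The public hypergraph $(V,E)$ has $n\ge1$ nonempty hyperedges, possibly repeated, each of size at most $r$. Its maximum degree is $\Delta$. Hyperedge $e$ carries an example $x_e$ in the unit Euclidean ball of $\mathbb R^d$. Following [1], let $\kappa(m)$ be the smallest maximum degree of a set of $m$ hyperedges. This *retention frontier* determines the density profile through $c_\beta=\min_{m\ge(1-\beta)n}\kappa(m)/m$.

**Definition 1** (Fixed-Graph DP [9])**.** Two datasets are *adjacent at $v$* if they differ only on hyperedges containing $v$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-fixed-graph DP if $\Pr[\mathcal M(x)\in O]\le \exp(\varepsilon)\Pr[\mathcal M(x')\in O]+\delta$ for all adjacent $x,x'$ and all events $O$.

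**Definition 2** (Local Protocol)**.** Given a public coin, each user $u$ computes one message $Y_u$ from $(x_e)_{e\ni u}$ and her own independent randomness. A server computes an estimate $\hat\mu$ from the coin and the messages. The protocol is *$(\varepsilon,\delta)$-private* if $(Y_u)_{u\in V}$ is $(\varepsilon,\delta)$-fixed-graph DP for every value of the coin. Its *error* is
$$\alpha=\sup_x\ \mathbb E\Big\|\hat\mu-\frac1n\sum_e x_e\Big\|_2^2 .$$

Throughout, $0<\varepsilon\le1$ and $D=d/\varepsilon^2$.

**What does the model assume?** Users know their own examples and the public hypergraph. They share no secret keys, which would allow them to emulate a curator by secure aggregation [4].

We use two standard mechanisms.

- For a function of $\ell_2$ sensitivity at most $2$, Gaussian noise of variance $\sigma^2=8\ln(1.25/\delta)/\varepsilon^2$ per coordinate gives $(\varepsilon,\delta)$-DP [8].
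- There is a randomizer $\mathcal J$ on the unit ball with $\mathbb E\mathcal J(z)=z$ and $\|\mathcal J(z)\|_2^2=O(D)$, whose output probabilities on any two inputs differ by a factor of at most $\exp(\varepsilon/2)$ [7].

## 3 Local Protocols for Mean Estimation

### 3.1 Approximate Privacy

**Definition 3** (Overlap Parameter)**.** A *reporting plan* consists of weights $w_{u,e}\ge0$ for $u\in e$, with $\sum_{u\in e}w_{u,e}\le1$, and variances $t_u\ge0$. Let $o_{u,v}=\sum_{e\supseteq\{u,v\}}w_{u,e}$, including the case $u=v$. The plan is *feasible* if
$$\sum_{u\in V}\frac{o_{u,v}^2}{t_u}\le1\qquad\text{for every }v\in V,\tag{1}$$
where $0/0=0$. Its *bias* is $B=\sum_e(1-\sum_{u\in e}w_{u,e})$. Define
$$\Gamma(D)=\min_{\text{feasible plans}}\Big\{B+\Big(D\sum_u t_u\Big)^{1/2}\Big\}.$$

Thus $o_{u,v}$ is the amount of $v$'s data that $u$ reports. Minimizing $B^2+D\sum_ut_u$ subject to (1) is a second-order cone program, and its value lies between $\Gamma(D)^2/2$ and $\Gamma(D)^2$.

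> **Algorithm 1** Gaussian Reporting
> 1. From the public hypergraph, compute a feasible plan minimizing $B^2+D\sum_ut_u$.
> 2. Each user $u$ sends $Y_u=\sum_{e\ni u}w_{u,e}x_e+\mathcal N(0,\sigma^2t_uI_d)$.
> 3. The server returns $\frac1n\sum_uY_u$.

**Theorem 1** (Approximate-DP Upper Bound)**.** *For $0<\delta\le1/3$, Algorithm 1 is $(\varepsilon,\delta)$-private and has error at most $8\ln(1.25/\delta)\,\Gamma(D)^2/n^2$.*

*Proof.* Users with $t_u=0$ send zero. Divide every other message by $\sqrt{t_u}$. Changing the data of $v$ moves the mean of the rescaled messages by at most $2(\sum_uo_{u,v}^2/t_u)^{1/2}\le2$, which gives privacy. The error is at most $(B^2+d\sigma^2\sum_ut_u)/n^2$. □

### 3.2 Pure Privacy

**Definition 4** (Degree Parameter)**.** For $w\in[0,1]^E$, let $\deg_w(v)=\sum_{e\ni v}w_e$. Define
$$\Lambda(D)=\min_{w\in[0,1]^E}\Big\{\sum_e(1-w_e)+\sqrt D\,\|\deg_w\|_2\Big\}.$$

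> **Algorithm 2** Sampled Reporting
> 1. Compute a minimizing $w$. Assign each hyperedge to an owner with the largest $\deg_w$.
> 2. Each user $u$ with $\deg_w(u)>0$ draws $Z_u$. It equals $x_e$ with probability $w_e/\deg_w(u)$ for each $e$ assigned to her, and zero otherwise. She sends $\deg_w(u)\,\mathcal J(Z_u)$.
> 3. The server returns the sum of the messages divided by $n$.

**Theorem 2** (Pure-DP Upper Bound)**.** *Algorithm 2 is $(\varepsilon,0)$-private and has error $O(\Lambda(D)^2/n^2)$.*

*Proof.* Fix $v$, and let $q_u$ be the probability that $u$ samples a hyperedge containing $v$. The assignment rule gives $\sum_uq_u\le\sum_{e\ni v}w_e/\deg_w(v)\le1$. Changing the data of $v$ multiplies the probability of any event about $Y_u$ by at most $1+q_u(\exp(\varepsilon/2)-1)\le\exp(\varepsilon q_u)$. Independence of the messages gives privacy. The estimated sum has bias at most $\sum_e(1-w_e)$ and variance $O(D\|\deg_w\|_2^2)$. □

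### 3.3 Dual Formulations

The lower bounds use the following formulas, proved in Appendix A.1. They also show that $\Gamma\le\Lambda$.

**Lemma 3** (Duality)**.** *Let $y\in\mathbb R_{\ge0}^V$ range over vectors with $\|y\|_2^2\le D$. For each user $u$, let $z_u\in\mathbb R_{\ge0}^V$ range over vectors with $\|z_u\|_2\le1$. Then*
$$\Lambda(D)=\max_y\sum_e\min\Big\{1,\sum_{v\in e}y_v\Big\},\qquad
\Gamma(D)=\max_{y,z}\sum_e\min\Big\{1,\ \min_{u\in e}\sum_{v\in e}z_{u,v}\,y_v\Big\}.$$

## 4 Fundamental Limits without a Curator

### 4.1 Matching Lower Bounds

**Theorem 4** (Instance-Dependent Lower Bounds)**.** *There is a constant $C_r=(2r)^{O(r)}$ such that, on every hypergraph with hyperedges of size at most $r$, every $(\varepsilon,\delta)$-private local protocol has error*
$$\alpha\ \ge\ \begin{cases}\dfrac{\Gamma(D)^2}{C_r\,n^2}&\text{if }\delta\le\dfrac{\varepsilon^2}{16|V|^3},\\[3mm] \dfrac{\Lambda(D)^2}{C_r\,n^2}&\text{if }\delta=0.\end{cases}$$

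*Proof sketch.* Let $h_e$ be the summand of hyperedge $e$ at an optimum in Lemma 3. We shift the mean of each example in proportion to $h_e$. An accurate estimate of the sum must move by about $\sum_eh_e$. Let $b_u$ measure how far the distribution of $u$'s message can move, weighted by the size of the shift. Lemma 11 shows that the root mean squared error $\rho$ of the sum satisfies
$$\sum_eh_e\le(2r)^{O(r)}\,\rho\,\big(1+\|b\|_2/\sqrt d\big).$$
This is the inequality one would expect if the messages were independent and depended linearly on the data. The dual constraints and privacy give $\|b\|_2=O(r^2\sqrt d)$. Appendix B contains the full proof. □

### 4.2 When Sharing Replaces the Curator

Under pure privacy, the frontier of [1] still determines the rate. The area under the frontier takes the place of its squared height.

**Proposition 5** (The Pure Rate and the Frontier)**.** *Let*
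$$K(D)=\min_{0\le m\le n}\Big\{n-m+\Big(D\sum_{i=1}^m\kappa(i)\Big)^{1/2}\Big\}.$$
*Then $K(D)/2\le\Lambda(D)\le\sqrt{8r}\,K(D)$.*

**Example 1** (Rates on Common Networks)**.** The table lists errors truncated at one, ignoring logarithms and constants depending on $r$. The central column follows from [1] in its small-$\varepsilon$ regime. Appendices A.2 and A.3 prove the proposition and the other entries.

| Network | Central, $\delta>0$ | Local, $\delta>0$ | Local, $\delta=0$ |
|---|---|---|---|
| $a$ disjoint stars with $b$ edges each | $D/a^2$ | $D/a$ | $D/a$ |
| $K_{a,b}$ with $a\le b$ | $D/a^2$ | $D/a^2+D/b$ | $D/a$ |
| $r$-uniform and regular, $N$ users | $D/N^2$ | $D/N$ | $D/N$ |

**Corollary 6** (Merging Users Can Reduce Error)**.** *Let $d=1$, fix $\varepsilon$, and take $n=a^3$ large and $\delta=n^{-4}$. The union of $a$ disjoint stars with $a^2$ edges each has the same frontier $\kappa$ as $K_{a,a^2}$. The optimal local error is $\Omega(n^{-1/3})$ on the stars and $O(n^{-2/3}\log n)$ on $K_{a,a^2}$. With $\delta=0$, it is $\Theta(n^{-1/3})$ on both.*

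The graph $K_{a,a^2}$ arises from the stars by merging their $j$-th leaves for each $j$. Every adjacent pair of datasets remains adjacent, so the privacy requirement becomes stronger. The error falls because each merged leaf can cover $a$ examples with a single noise draw.

### 4.3 Large Hyperedges

The dependence on $r$ in Theorem 4 cannot be removed.

**Proposition 7** (Necessity of Bounded Hyperedge Size)**.** *Any constants $C_r$ for which the first bound of Theorem 4 holds satisfy $C_r=\Omega(r/\log^2r)$.*

When examples have many owners, most users can see nearly the global mean on every dataset. A nonlinear protocol can exploit this agreement. Appendix C gives the construction.

## 5 Conclusion

For bounded $r$, we have characterized noninteractive mean estimation without a curator on every attribution hypergraph. Degrees determine the error under pure privacy. Under approximate privacy, overlaps matter as well, and they can eliminate the cost of removing the curator.

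Three questions remain. Our lower bounds do not cover interactive protocols. The approximate-DP bounds differ by a $\log(1/\delta)$ factor. Finally, we only locate the best $C_r$ between $r/\log^2r$ and $(2r)^{O(r)}$, and Proposition 7 shows that unbounded $r$ requires a different parameter.

---

# Supplementary Material

Appendix A treats the network parameters, Appendix B proves the lower bounds, and Appendix C treats large hyperedges.

## A Detailed Proofs for the Network Parameters

### A.1 Proof of Lemma 3

We have $\sqrt D\|\deg_w\|_2=\max_y\sum_ew_e\sum_{v\in e}y_v$. Applying the minimax theorem and minimizing each $w_e$ separately gives the formula for $\Lambda$.

For $\Gamma$, first fix $w$. Let $\tau$ range over positive probability vectors on $V$, and $\lambda$ over all probability vectors. The least feasible value of $\sum_ut_u$ is
$$\inf_\tau\max_\lambda\sum_u\frac{\sum_v\lambda_vo_{u,v}^2}{\tau_u}=\max_\lambda\Big(\sum_u\Big(\sum_v\lambda_vo_{u,v}^2\Big)^{1/2}\Big)^2,$$
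by the minimax theorem and Cauchy–Schwarz. Hence
$$\Gamma(D)=\min_w\max_\lambda\Big\{B+\sum_u\Big(D\sum_v\lambda_vo_{u,v}^2\Big)^{1/2}\Big\}.$$
The objective is convex in $w$ and concave in $\lambda$, so we may exchange the two operations. With $y_v=\sqrt{D\lambda_v}$, the $u$-th summand equals $\max_{z_u}\sum_{e\ni u}w_{u,e}\sum_{v\in e}z_{u,v}y_v$. Exchanging once more and minimizing separately for each hyperedge gives the formula. □

### A.2 Proof of Proposition 5

Given $w$, let $S=\{e:w_e\ge1/2\}$. Then $n-|S|\le2\sum_e(1-w_e)$ and $\deg_S\le2\deg_w$. Order $S$ by increasing $g(e)=\max_{v\in e}\deg_S(v)$. The first $i$ hyperedges have maximum degree at most $g(e_i)$, so
$$\sum_{i\le|S|}\kappa(i)\le\sum_{e\in S}g(e)\le\sum_v\deg_S(v)^2.$$
This proves $K\le2\Lambda$.

Conversely, list the hyperedges of maximum-size subsets with degree caps $1,2,4,\dots$, skipping any already listed. The $i$-th hyperedge appears no later than the first cap that is at least $\kappa(i)$. The first $i$ hyperedges therefore have maximum degree at most $4\kappa(i)$, and adding the $i$-th raises the sum of squared degrees by at most $8r\kappa(i)$. Taking $w$ to be the indicator of the best prefix proves $\Lambda\le\sqrt{8r}K$. □

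### A.3 Calculations for Example 1 and Corollary 6

Both parameters are at most $n$. Taking $y_v=\sqrt{D/|V|}$ and $z_{u,u}=1$ in Lemma 3 gives, on every hypergraph,
$$\Lambda(D)\ge\Gamma(D)\ge n\min\{1,\sqrt{D/|V|}\}.\tag{2}$$

**Regular networks.** Taking $w\equiv1$ gives $\Lambda\le\Delta\sqrt{DN}=rn\sqrt{D/N}$, which matches (2).

**Stars.** Taking $w\equiv1$ gives $\Lambda\le n\sqrt{2D/a}$. Set $y_v=\sqrt{D/a}$ on the hubs, and let $z_u$ be the indicator of the hub of $u$'s star. This gives $\Gamma\ge n\min\{1,\sqrt{D/a}\}$.

**Complete bipartite graphs.** Call the $a$ vertices of degree $b$ hubs. The same $w$ and $y$ give the same bounds on $\Lambda$. For $\Gamma$, let the other $b$ users report all the examples with $t_u=a^2+b$. This plan is feasible, so $\Gamma^2\le n^2(D/a^2+D/b)$. The lower bound of order $D/b$ follows from (2). The lower bound $D/a^2$ follows from the same $y$, with $z_{u,v}=a^{-1/2}$ for every hub $v$.

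In both of the last two networks, $a$ hubs cover all the edges, and the edges split into $b$ matchings of size $a$. Hence both have $\kappa(m)=\lceil m/a\rceil$. Corollary 6 follows from Theorems 1, 2 and 4 with $b=a^2$. □

## B Detailed Proof of the Lower Bounds

We use only examples in the cube $\{\pm d^{-1/2}\}^d$. Fix a vertex $x^\circ$ of this cube, and write $\Sigma(x)=\sum_ex_e$. Let $T$ be $n\hat\mu$, projected onto the ball of radius $n$, so that $\mathbb E\|T-\Sigma(x)\|_2^2\le n^2\alpha$. Any randomness of the server is included in the public coin.

### B.1 Regularizing the Messages

For a given coin, let $Q_u$ be the law of $Y_u$ when all examples equal $x^\circ$. Let $Q=\bigotimes_uQ_u$, and write $\|\cdot\|$ for the norm of $L^2(Q)$.

**Lemma 8.** *Suppose $\delta\le\varepsilon^2/(16|V|^3)$. The message laws can be replaced by laws $f_u(x)\,dQ_u$, each depending only on the examples of $u$, so that $\mathbb E\|T-\Sigma(x)\|_2^2\le3n^2\alpha$ for every $x$. For every coin, the densities take values in $[1/3,3]$, and all adjacent $x,x'$ satisfy*
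$$\sum_u\|f_u(x)-f_u(x')\|^2\le100\varepsilon^2.\tag{3}$$
*If $\delta=0$, they also satisfy $\sum_u\|f_u(x)-f_u(x')\|\le10\varepsilon$.*

*Proof.* Changing all of $u$'s examples is an adjacent change, so every law of $Y_u$ is $(\varepsilon,\delta)$-indistinguishable from $Q_u$. Discard its singular part and clip its density to $[\exp(-1),\exp(1)]$. This removes at most $\delta$ mass and adds at most $\delta$ mass. After normalization, the law has moved by at most $3\delta$ in $L^1$. Since $\delta\le1/16$, the density lies in $[1/3,3]$.

*Error.* The squared error increases by at most $4n^2\cdot\frac32|V|\delta\le\frac38n^2/|V|^2$. There are two adjacent datasets whose sums are $2\Delta$ apart. The original output laws on them are within total variation distance $1-\exp(-1)+\delta\le0.7$. Hence $n^2\alpha\ge0.3\Delta^2\ge0.3n^2/|V|^2$, and the increase is at most $2n^2\alpha$.

*Inequality (3).* Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For $p\ge q$,
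$$(\sqrt p-\sqrt q)^2\le(p-\exp(\varepsilon)q)_++(\exp(\varepsilon/2)-1)^2q.$$
The original transcripts on $x$ and $x'$ therefore satisfy $H^2\le2\delta+(\exp(\varepsilon/2)-1)^2\le\varepsilon^2$. Let $H_u$ be the corresponding distance for $Y_u$. Since $1-H^2/2=\prod_u(1-H_u^2/2)$, we get $\sum_uH_u^2\le2\varepsilon^2$. After the modification, the $u$-th squared distance is at most $3(H_u^2+6\delta)$. Densities bounded by $3$ satisfy $\|f-f'\|^2\le12H^2(f,f')$. The left side of (3) is thus at most $36(2\varepsilon^2+6|V|\delta)\le100\varepsilon^2$.

*Pure privacy.* Here the laws are unchanged. The nonnegative numbers $\operatorname{ess\,sup}\ln(f_u(x)/f_u(x'))$ sum to at most $\varepsilon$, and the same holds with $x,x'$ exchanged. The claim follows from $|f-f'|\le3|\ln(f/f')|$. □

### B.2 Levels and Sensitivities

Fix an optimum in Lemma 3, for $\Gamma$ or $\Lambda$ as appropriate, and let $h_e\in[0,1]$ be its summands. Color the users independently with $r^2$ colors. Each hyperedge has distinctly colored owners with probability at least $1/2$. Fix a coloring for which these hyperedges carry at least half of $\sum_eh_e$, and let $F$ consist of those among them with $h_e>0$.

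For $\ell\ge0$, put $\eta_\ell=2^{-\ell}$ and $F_\ell=\{e\in F:\eta_\ell\le h_e<2\eta_\ell\}$. Then
$$\bar h:=\sum_\ell\eta_\ell|F_\ell|\ \ge\ \frac14\sum_eh_e.\tag{4}$$
From now on, all examples outside $F$ equal $x^\circ$. Among such datasets, define
$$\begin{aligned}
s_{u,v}&=\max\{\|f_u(x)-f_u(x')\|:\ x,x'\text{ adjacent at }v\},\\
a_{u,\ell}&=\max\{\|f_u(x)-f_u(x')\|:\ x,x'\text{ differ only on }F_\ell\},
\end{aligned}$$
and let $b_u=\sum_\ell\eta_\ell a_{u,\ell}$.

**Lemma 9.** *For every $v$, we have $\sum_us_{u,v}^2\le100r^2\varepsilon^2$. In both cases of Theorem 4, $\|b\|_2^2\le534r^4d$.*

*Proof.* Users of one color own disjoint subsets of $F$. Their maximizing inputs in the definition of $s_{u,v}$ can therefore be combined into one pair of datasets adjacent at $v$. Applying (3) to each color proves the first claim. If $\delta=0$, the same argument gives $\sum_us_{u,v}\le10r^2\varepsilon$.

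Suppose that a set $C$ of users meets every hyperedge of $F_\ell$ containing $u$. Changing the examples of one member of $C$ at a time gives
$$a_{u,\ell}\le\sum_{v\in C}s_{u,v}.\tag{5}$$

*The case of $\Gamma$.* We may take $C=\{v:z_{u,v}y_v\ge\eta_\ell/r\}$. Summing the geometric series in $\ell$ gives
$$b_u\le2r\sum_vz_{u,v}y_vs_{u,v}\le2r\Big(\sum_vy_v^2s_{u,v}^2\Big)^{1/2}.$$
Hence $\|b\|_2^2\le400r^4\varepsilon^2D=400r^4d$.

*The case of $\Lambda$, with $\delta=0$.* We may take $C=\{v:y_v\ge\eta_\ell/r\}$. Also $a_{u,\ell}\le s_{u,u}\le10\varepsilon$, so
$$b_u^2\le2\sum_\ell\eta_\ell a_{u,\ell}\sum_{\ell'\ge\ell}\eta_{\ell'}a_{u,\ell'}\le40\varepsilon\sum_\ell\eta_\ell^2a_{u,\ell}.$$
Summing over $u$ and using (5),
$$\|b\|_2^2\le400r^2\varepsilon^2\sum_v\ \sum_{\ell:\,\eta_\ell\le ry_v}\eta_\ell^2\le\frac{1600}3r^4\varepsilon^2\|y\|_2^2\le534r^4d.\qquad\square$$

### B.3 An Identity for Sets of Co-Owners

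Fix a level $\ell$. For nonempty $W\subseteq V$, let $A_W=\{e\in F_\ell:W\subseteq e\}$. Let $x^W$ be the dataset obtained by resetting the examples in $A_W$ to $x^\circ$. Define functions of the messages of $W$ recursively by $\Psi_\emptyset=1$ and
$$\Psi_W(x)=-\sum_{U\subsetneq W}\Psi_U(x)\prod_{v\in W\setminus U}\big(f_v(x)-f_v(x^W)\big).\tag{6}$$
Call a function of the messages of $W$ *centered* if integrating out any one $v\in W$ against $Q_v$ gives zero.

**Lemma 10.** *For every nonempty $W$ with $|W|\le r$:*

*(a) $\Psi_W(x)$ is centered.*

*(b) The function $G_W(x)=\sum_{U\subseteq W}\Psi_U(x)\prod_{v\in W\setminus U}f_v(x)$ satisfies $G_W(x)=G_W(x^W)$.*

*(c) $\|\Psi_W(x)\|\le\psi_{W,\ell}:=r^r\max_{u\in W}a_{u,\ell}\prod_{v\in W\setminus\{u\}}s_{v,u}$.*

*Proof.* We use induction on $|W|$. Part (a) holds because a difference of densities integrates to zero.

For (b), part (a) gives $\int G_W\,dQ_v=G_{W\setminus\{v\}}$, where $G_\emptyset=1$. For a nonempty subset $W'$ of $W$ we have $A_W\subseteq A_{W'}$. By induction, $G_{W\setminus\{v\}}$ therefore agrees at $x$ and $x^W$. It follows that $G_W(x)-G_W(x^W)$ is centered.

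Let $\Pi$ be the product over $v\in W$ of the operators $g\mapsto g-f_v(x^W)\int g\,dQ_v$. It fixes centered functions, and (6) gives
$$\Pi G_W(x)=\sum_{U\subseteq W}\Psi_U(x)\prod_{v\in W\setminus U}\big(f_v(x)-f_v(x^W)\big)=0.$$
Likewise $\Pi G_W(x^W)=0$, since $(x^W)^W=x^W$. The difference $G_W(x)-G_W(x^W)$ is both fixed and annihilated by $\Pi$, so it vanishes.

For (c), the datasets $x$ and $x^W$ differ only on $F_\ell$ and are adjacent at every $u\in W$. Hence $\|f_v(x)-f_v(x^W)\|$ is at most $a_{v,\ell}$, and at most $s_{v,u}$ for every $u\in W$. Norms multiply over disjoint sets of variables. By induction, (6) gives the stated bound with $r^r$ replaced by $\gamma_{|W|}$, where $\gamma_0=1$ and $\gamma_j=\sum_{i<j}\binom ji\gamma_i$. The number $\gamma_j$ counts ordered partitions of a $j$-set, so $\gamma_j\le j^j$. □

From here on we display the level, writing $A_{W,\ell}$ and $\Psi_{W,\ell}$.

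### B.4 The Prior and the Main Inequality

Let $\varphi(t)=\cos^2(\pi t/2)$ be a probability density on $[-1,1]$, and let $\omega=-\varphi'/\varphi$. For $t\sim\varphi$ and every polynomial $g$,
$$\mathbb E\,\omega(t)=0,\qquad\mathbb E\,\omega(t)^2=\pi^2,\qquad\mathbb E\,g'(t)=\mathbb E\,\omega(t)g(t).\tag{7}$$
We apply $\omega$ to vectors coordinatewise.

Draw $\theta\in[-1,1]^d$. For every level $\ell$ and nonempty $W$ with $A_{W,\ell}\ne\emptyset$, draw $\xi_{W,\ell}\in[-1,1]^d$. All coordinates are independent with density $\varphi$. For $e\in F_\ell$, set
$$p_e=2^{-r}\Big(\eta_\ell\theta+\sum_{\emptyset\ne W\subseteq e}\xi_{W,\ell}\Big)\in[-1,1]^d.$$
Given $p$, draw the coordinates $X_{e,j}\in\{\pm d^{-1/2}\}$ independently with means $p_{e,j}/\sqrt d$.

This prior does not depend on the public coin. By Lemma 8, we may fix a coin for which
$$\rho^2:=\mathbb E\|T-\Sigma(X)\|_2^2\le3n^2\alpha.$$

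**Lemma 11.** $\ \bar h\le(2r)^{O(r)}\rho\,(1+\|b\|_2/\sqrt d)$.

*Proof.* We bound $I=\mathbb E\langle\omega(\theta),T\rangle$ from both sides.

**Accuracy forces a response.** By (7), $\mathbb E\langle\omega(\theta),\Sigma(X)\rangle=2^{-r}\sqrt d\,\bar h$. Cauchy–Schwarz then gives
$$I\ge\sqrt d\,(2^{-r}\bar h-\pi\rho).\tag{8}$$

**Splitting the response.** Define
$$m_{W,\ell}(x)=\int T\,\Psi_{W,\ell}(x)\prod_{v\notin W}f_v(x)\,dQ,\qquad M_{W,\ell}(p)=\mathbb E[m_{W,\ell}(X)\mid p].$$
Each $M_{W,\ell}$ is a polynomial map in $p$. For $W=\emptyset$ it equals $M(p)=\mathbb E[T\mid p]$.

For $e\in F_\ell$, Lemma 10(b) shows that
$$\sum_{W\subseteq e}m_{W,\ell}(x)=\int T\,G_e(x)\prod_{v\notin e}f_v(x)\,dQ$$
does not depend on $x_e$. Therefore $\operatorname{div}_{p_e}M=-\sum_{\emptyset\ne W\subseteq e}\operatorname{div}_{p_e}M_{W,\ell}$. Multiply by $2^{-r}\eta_\ell$ and sum over $e$ and $\ell$. The chain rule gives
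$$\operatorname{div}_\theta M=-\sum_{W,\ell}\eta_\ell\operatorname{div}_{\xi_{W,\ell}}M_{W,\ell},$$
where the sum is over the pairs used in the prior. Applying (7) to both sides,
$$I=-\sum_{W,\ell}\eta_\ell\,\mathbb E\langle\omega(\xi_{W,\ell}),m_{W,\ell}(X)\rangle.\tag{9}$$

**Bounding one term.** Let $P_x=\bigotimes_uf_u(x)Q_u$, and let $T=\sum_{Z\subseteq V}T_Z^x$ be the Hoeffding decomposition under $P_x$. Thus $T_Z^x$ depends only on the messages of $Z$ and has mean zero in each of them. Put $\nu_Z=\mathbb E\|T_Z^X\|_{L^2(P_X)}^2$. The components are orthogonal, and variance is at most squared error, so
$$\sum_{Z\ne\emptyset}\nu_Z\le\rho^2.\tag{10}$$

Fix $(W,\ell)$ and write $\omega=\omega(\xi_{W,\ell})$. Form $X'$ by replacing $\xi_{W,\ell}$ with an independent copy and redrawing the examples in $A_{W,\ell}$. Then $X'$ has the law of $X$, is independent of $\omega$, and is adjacent to $X$.

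Let $g_v=f_v(X)-f_v(X')$. Expanding $f_v(X)=f_v(X')+g_v$ for $v\notin W$ gives
$$m_{W,\ell}(X)=\sum_{Z\supseteq W}\int T_Z^{X'}\,\Psi_{W,\ell}(X)\prod_{v\in Z\setminus W}g_v\,dQ.$$
Indeed, in the term indexed by $Z$, integrating against $f_v(X')$ for $v\notin Z$ removes every component not contained in $Z$. The centered factor removes those indexed by proper subsets of $Z$.

Since the densities are at least $1/3$, a function of the messages of $Z$ has $L^2(Q)$ norm at most $3^{|Z|/2}$ times its $L^2(P_{X'})$ norm. By Lemma 10(c) and Cauchy–Schwarz,
$$|\langle\omega,m_{W,\ell}(X)\rangle|\le3^{r/2}\psi_{W,\ell}\Big(\sum_{Z\supseteq W}2^{-|Z\setminus W|}\|\langle\omega,T_Z^{X'}\rangle\|_{L^2(P_{X'})}^2\Big)^{1/2}\prod_{v\notin W}(1+6\|g_v\|^2)^{1/2}.$$
By (3), the final product is at most an absolute constant. Take expectations, using $\mathbb E\,\omega\omega^\top=\pi^2I_d$ and the independence of $\omega$ and $X'$. This gives
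$$\mathbb E|\langle\omega,m_{W,\ell}(X)\rangle|\le O(3^{r/2})\,\psi_{W,\ell}\,\tau_W,\qquad\tau_W^2:=\sum_{Z\supseteq W}2^{-|Z\setminus W|}\nu_Z.\tag{11}$$

**Summing the terms.** All sums over $W$ below have $1\le|W|\le r$. By (10),
$$\sum_W\tau_W^2\le\sum_{Z\ne\emptyset}\nu_Z\,2^{|Z|}\,2^{r-|Z|}\le2^r\rho^2.$$
Also $\sum_\ell\eta_\ell\psi_{W,\ell}\le r^r\sum_{u\in W}b_u\prod_{v\in W\setminus\{u\}}s_{v,u}$. Lemma 9 therefore gives
$$\sum_W\Big(\sum_\ell\eta_\ell\psi_{W,\ell}\Big)^2\le r^{2r+1}\sum_ub_u^2\sum_{j=0}^{r-1}\Big(\sum_vs_{v,u}^2\Big)^j\le(2r)^{O(r)}\|b\|_2^2.$$
Substituting (11) into (9) and applying Cauchy–Schwarz over $W$ yields $I\le(2r)^{O(r)}\rho\|b\|_2$. Together with (8), this proves the lemma. □

### B.5 Proof of Theorem 4

By (4) and Lemmas 9 and 11,
$$\sum_eh_e\le4\bar h\le(2r)^{O(r)}\rho\le(2r)^{O(r)}\,n\sqrt{3\alpha}.$$
By Lemma 3, the left side is $\Gamma(D)$ in the first case and $\Lambda(D)$ in the second. □

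## C Proof of Proposition 7

Take $d=1$ and the complete $r$-uniform hypergraph on $N=r^3$ users, with $r$ large. Let $\delta=N^{-4}$ and $\varepsilon^2=C\ln^2N/N$ for a large absolute constant $C$. These parameters satisfy the hypotheses of Theorem 4, and (2) gives $\Gamma(D)^2/n^2\ge1/(C\ln^2N)$. It suffices to construct a private protocol with error $O(1/r)$.

**Users nearly agree.** Let $\mu$ be the mean of the dataset, and $\mu_u$ the mean of $u$'s examples. Put $J=\frac1N\sum_u(\mu_u-\mu)^2$. For a uniformly random hyperedge $e$,
$$J=\mathbb E\Big[x_e\cdot\frac1r\sum_{u\in e}(\mu_u-\mu)\Big]\le\sqrt{J/r},$$
by Cauchy–Schwarz and the variance bound for sampling without replacement. Thus $J\le1/r$.

**Protocol and privacy.** Let $g=8/\sqrt r$. For integers $|j|\le1/g+1$, let $\phi_j(t)=(1-|t/g-j|)_+$. User $u$ sends $(\phi_j(\mu_u))_j$ with Gaussian noise of variance $\sigma^2$ in each coordinate. The server averages the messages and returns $jg$ for the largest coordinate $j$.

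Changing the data of $v$ moves $\mu_u$ by at most $2r/N$ for $u\ne v$. The map $(\phi_j)_j$ is $(\sqrt2/g)$-Lipschitz, and its image has diameter at most $\sqrt2$. The squared sensitivity of all messages together is at most $2+N(2/g^2)(2r/N)^2\le4$, which gives privacy.

**Accuracy.** Before noise, the $j$-th averaged coordinate is within $\sqrt J/g\le1/8$ of $\phi_j(\mu)$. Some coordinate is therefore at least $3/8$, while every coordinate with $|jg-\mu|\ge g$ is at most $1/8$. The averaged noise has variance $\sigma^2/N=O(1/(C\ln N))$. For large $C$, all its coordinates are smaller than $1/8$ in absolute value with probability at least $1-1/r$. The output is bounded, so the error is at most $g^2+O(1/r)=O(1/r)$. □
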